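# The sample complexity of input perturbation for multicalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to make fairness post-processing private is *input perturbation*: randomize every record once, then compute freely on the result. We determine how much data this takes for *multicalibration*, up to a constant factor in the exponent. For $d$ arbitrary groups and small error $\alpha\ge 1/d$, the number of records that is necessary and sufficient is $(2\alpha d)^{\Theta(1/\alpha)}/\epsilon^2$. For all conjunctions of $d$ binary attributes, it is $2^{\Theta(\sqrt{d/\alpha})}/\epsilon^2$. Behind these bounds is a fact that does not mention privacy: label counts on intersections of $\Theta(1/\alpha)$ groups are necessary and sufficient for multicalibration. The exponents in our lower bound survive shuffling and secure aggregation. We also show that locally private multicalibration with polynomially many records takes $\Omega(\log(1/\alpha))$ rounds of data collection.

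## 1 Introduction

Correcting a classifier's treatment of demographic groups requires data about who belongs to those groups, and people are often unwilling to hand such data over. Two guarantees address the two sides of this problem. *Multicalibration* [16] asks that predicted scores be unbiased on every group in a large, overlapping collection. *Differential privacy* [8] limits what can be learned about any one record.

Fishman, Mugunthan, and Tanzer [10] propose two ways to combine them. In the first, a trusted curator holds the raw data and answers the adaptive queries of a post-processing algorithm. In the second, *input perturbation*, noise is added to the records beforehand and post-processing runs on the noisy copy. The second is attractive because, if the noisy copy is itself private, nobody has to hold the raw data. They observe that it inherits the non-private sample bounds, since it multicalibrates a different dataset, and they test it on conjunctions of binary sensitive attributes.

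The people affected by the classifier, however, come from the true population. Calibration on that population is a condition on the level sets of the final predictor, and those sets are unknown when the records are randomized. How much data does it take to prepare for them in advance? Our contributions are as follows:

- **Tight sample complexity.** For conjunctions of at most $w$ out of $d$ attributes, input perturbation needs and can make do with $2^{\Theta(\Lambda)}/\epsilon^2$ records (Theorems 2 and 3), where
$$\Lambda=\frac{\sqrt{\bar w}}{\alpha}\,\log\frac{2\alpha d}{\bar w},\qquad \bar w=\min\{w,\alpha d\}.\tag{1}$$
This holds for all $1\le w\le d$ and $1/d\le\alpha\le\alpha_0$, with $\alpha_0$ an absolute constant. The case $w=1$ is that of $d$ arbitrary groups, and $w=d$ is the collection used in [10].
- **Multicalibration from low-order counts.** Any collection of groups can be multicalibrated from label counts on intersections of $O(1/\alpha)$ groups (Theorem 1), and this order is optimal (Corollary 1). The boosting argument gives order $1/\alpha^2$.
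- **Limits of the natural remedies.** Shuffling or securely aggregating the reports changes the exponent by at most a constant factor (Theorem 3). With $r$ rounds of collection, $d^{\Omega(\alpha^{-1/(2r)})}$ records are still needed (Theorem 4).

Section 2 gives definitions and prior work. Section 3 presents the algorithm and proves the bounds. Section 4 compares them with other ways of accessing the data, and Section 5 concludes.

## 2 Background and Related Work

A record is a triple $z=(x,s,y)$. Here $x\in\{0,1\}^d$ lists the sensitive attributes, $s\in[0,1]$ is the score given by a pre-existing classifier, and $y\in\{0,1\}$ is the outcome. The $n$ records are drawn independently from an unknown distribution $P$. Throughout, $0<\epsilon\le1$, $\log$ is base 2, and all hidden constants are absolute.

### 2.1 Privacy

**Definition 1.** *Differential Privacy* [8]. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal M(Z)\in O]\le e^\epsilon\Pr[\mathcal M(Z')\in O]+\delta$ for every event $O$ and all inputs $Z,Z'$ that differ in the value of one record. If $\delta=0$, it is $\epsilon$-private. A *randomizer* is a mechanism whose input is a single record.

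**Definition 2.** *Input Perturbation.* Randomizers $R_1,\dots,R_n$ are fixed in advance, possibly using public coins. The analyst receives the independent reports $R_i(z_i)$ and may compute anything from them. The scheme is $(\epsilon,\delta)$-private if the list of reports is, or equivalently if each $R_i$ is, for every value of the coins. We also consider two relaxations.

- In an *aggregated* scheme, the reports lie in a commutative semigroup and the analyst sees only their sum. We require only that $\sum_{i\in A}R_i(z_i)$ be $(\epsilon,\delta)$-private whenever $|A|\ge n/2$. This covers secure aggregation and robust multi-message shuffling [2].
- In an *$r$-round* scheme, individuals report in $r$ disjoint batches. Each $R_i$ is $(\epsilon,\delta)$-private and may depend on the reports of earlier batches.

Input perturbation in this sense is the non-interactive local model [18]. Polynomial approximation has been used in that model to minimize convex losses [25], and in the central model to release counts of conjunctions [24]. We use two classical results about $\mathrm{AND}_w:\{0,1\}^w\to\{0,1\}$.

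**Fact 1** [20]. For each constant $\eta<1/2$, a polynomial that is pointwise within $\eta$ of $\mathrm{AND}_w$ has degree $\Omega(\sqrt w)$.

**Fact 2** ([4], after symmetrization). For every integer $W\ge1$ and $0<\eta\le1/3$, there is a univariate polynomial $q$ of degree at most $\min\{W,O(\sqrt{W\log(1/\eta)})\}$ with $|q(i/W)-\mathbf 1[i=0]|\le\eta$ for $i=0,\dots,W$.

### 2.2 Fairness

A predictor maps $(x,s)$ to a value in $[0,1]$, possibly at random. We write $p$ for its output on a random record. Let $C_{d,w}$ be the set of conjunctions of at most $w$ literals on distinct attributes, including the constant $1$. Any $d$ groups are covered by $C_{d,1}$ if we let $x$ be the vector of group memberships.

**Definition 3.** *Multicalibration.* For a group $c$, let $b_c(p)=\mathbb E[c(x)(y-p)\mid p]$. With respect to a collection $C$ containing $1$, a predictor is

- *strongly $\alpha$-multicalibrated* if $\mathbb E\max_{c\in C}|b_c(p)|\le\alpha$;
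- *$\alpha$-multicalibrated* if $\max_{c\in C}\mathbb E|b_c(p)|\le\alpha$;
- *weakly $\alpha$-multicalibrated* if $\mathbb E|b_1(p)|\le\alpha$ and $\max_{c\in C}|\mathbb E\,b_c(p)|\le\alpha$.

Each notion implies the next. The strong one is swap multicalibration [13], and the weak one is calibrated multiaccuracy [12]. We prove the upper bound for the strong notion and the matching lower bound for the weak one. The definition in [10, 16] implies $2\alpha$-multicalibration, so our lower bounds apply to it too. Without privacy, the sample complexity of multicalibration is $\tilde\Theta(\alpha^{-3})$ for polynomially many groups [5, 21].

Low-degree multicalibration [14] weakens the definition by allowing only tests that are polynomial in the prediction. We keep all tests. What has low degree here is the *probability of each prediction*, as a function of the groups.

### 2.3 Privacy ∩ Fairness

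We know of no earlier bounds stated for multicalibration under Definition 2, but two can be assembled from the literature. Boosting [16] produces a predictor that consults $O(1/\alpha^2)$ groups, so exhaustive search succeeds with $d^{O(1/\alpha^2)}/\epsilon^2$ records for $d$ groups. In the other direction, Dagan and Feldman [6] use moment matching to show that non-interactive learning of halfspaces with margin $\gamma$ takes nearly $\exp(\gamma^{-2/5})$ records. Transferred to multicalibration, this gives at best $\exp(\alpha^{-2/5})$, with no growth in $d$. Theirs is the closest earlier result, and our lower bound also matches moments. We credit other borrowed tools where we use them.

## 3 Our Approach

Like [10, 16], we split post-processing into a meta-algorithm and an oracle. Our oracle never looks at the data. It receives an auditor's weight $a_v$ for each possible prediction $v$, and picks a prediction whose expected weighted bias is small for either outcome. Foster [11] showed how to do this by randomizing across a sign change of $a$, and Gupta et al. [15] extended the idea to groups. The new point is that the oracle's output probabilities can be polynomials in $a$ of degree only $O(1/\alpha)$. The bias of every candidate predictor is then a linear function of one fixed table of counts.

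Let $m\ge2$ be a power of two and $V=\{0,1/m,\dots,1\}$. Let $G$ be a finite family of $[0,1]$-valued functions of $(x,s)$. Define
$$\Omega=\Big\{\omega\in\mathbb R^{V\times G}:\sum_g|\omega_{v,g}|\le1\text{ for all }v\Big\},\qquad a^\omega_v=\sum_g\omega_{v,g}\,g .$$
Under a measure $\nu$ on records, the *bias* of a $V$-valued predictor $p$ is the array
$$b(p)_{v,g}=\int\Pr[p=v\mid x,s]\;g\cdot(y-v)\,d\nu .$$
We measure it in the norm $\|b\|=\sum_v\max_g|b_{v,g}|=\max_{\omega\in\Omega}\langle\omega,b\rangle$. When $\nu=P$, this is the strong multicalibration error with respect to $G$. The subroutine `est` is defined in Lemma 1.

**Algorithm 1 — Multicalibration from counts**

```
multicalibrate(G, counts):
    for ω in Ω:
        p[ω] := (λ(x,s). respond(a^ω(x,s)))
        B[ω] := bias of p[ω], computed from counts
    find a mixture of the B[ω] of minimum norm
    return the same mixture of the p[ω]
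```

**Algorithm 2 — Oracle**

```
respond(a):
    lo := 0;  hi := 1
    for j = 1, ..., log m:
        mid := (lo + hi)/2
        t := est(a[mid], 2^(j/8)/m)
        if t > 2^(j/2)/m:        lo := mid
        else if t < -2^(j/2)/m:  hi := mid
        else:                    break
    S := {lo, mid, hi}
    for v in S:  t[v] := est(a[v], 1/m)
    q := a distribution on S minimizing
             max over y in [0,1] of  Σ_v q[v]·t[v]·(y - v)
    return a sample from q
```

### 3.1 Post-processing from Low-Order Counts

The *weight* of a polynomial is the sum of the absolute values of its coefficients. It is subadditive and submultiplicative. Our first lemma is a form of Jackson's kernel construction, and a polynomial counterpart of quantum amplitude estimation [3].

**Lemma 1.** *For each $0<\sigma\le1$ there is a random estimate $\mathrm{est}(t,\sigma)$, with a finite set of outcomes not depending on $t$, such that $\mathbb E(\mathrm{est}(t,\sigma)-t)^2\le\sigma^2$ for all $t\in[-1,1]$. The outcome probabilities are polynomials in $t$ of degree at most $6/\sigma$, and their weights sum to at most $6^{6/\sigma}$.*

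*Proof.* Let $N=\lceil2/\sigma\rceil\le3/\sigma$ and $c_k=(N-|k|)_+\big/\sqrt{(2N^3+N)/3}$, so that $\sum_kc_k^2=1$. The function $K(\vartheta)=|\sum_kc_ke^{ik\vartheta}|^2$ is an even, nonnegative trigonometric polynomial of degree $2N-2$ with mean $1$. By Parseval, the mean of $K(\vartheta)|1-e^{i\vartheta}|^2$ is $\sum_k(c_{k+1}-c_k)^2\le3/N^2\le\sigma^2$.

Write $t=\cos\vartheta$ and $\vartheta_j=\pi j/N$ for $0\le j<2N$. Output $\cos\vartheta_j$ with probability
$$\frac{K(\vartheta_j-\vartheta)+K(\vartheta_j+\vartheta)}{4N}.$$
Averaging over $2N$ equally spaced points gives the exact mean of any trigonometric polynomial of degree below $2N$. So these probabilities sum to $1$, and the error bound follows from $|\cos\vartheta_j-\cos\vartheta|\le|1-e^{i(\vartheta_j\pm\vartheta)}|$.

Each probability is even in $\vartheta$, so it is a polynomial in $t$ of degree below $2N$. It is bounded by $1$ on $[-1,1]$, so its Chebyshev coefficients are at most $2$ in absolute value. The Chebyshev polynomial $T_k$ has weight at most $3^k$. Hence the total weight is at most $2N\cdot3^{2N}\le6^{2N}$. □

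A binary search at full precision would have degree $m\log m$. Algorithm 2 avoids the logarithm by using *less* precision as the interval shrinks, and stopping as soon as a sign is unclear.

**Lemma 2.** *Let $\Pi_v(a)=\Pr[\mathrm{respond}(a)=v]$ for $a\in[-1,1]^V$. The $\Pi_v$ are polynomials of degree at most $90m$ whose weights sum to at most $6^{90m}$. For all such $a$ and all $y\in[0,1]$,*
$$\sum_v\Pi_v(a)\,a_v\,(y-v)\le12/m .$$

*Proof.* With ties broken by a fixed rule, the oracle is a finite decision tree that accesses $a$ only through `est`. Along any path, the sum of $6/\sigma$ over the calls is at most $6m(\sum_{j\ge1}2^{-j/8}+3)\le90m$. This gives the degree bound, and the weight bound follows by induction from the leaves.

Let $\tau_j=2^{j/2}/m$. Let $e_j$ be the absolute error of the estimate in iteration $j$, or $0$ if that iteration is not reached. Then $\mathbb Ee_j^2\le2^{j/4}/m^2$. We first bound
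$$\mathrm{val}=\max_{y\in[0,1]}\ \min_{v\in S}\ a_v(y-v).$$
There are three cases for $y$.

- If $y<\mathrm{lo}$, then lo was set in some iteration $j$ whose estimate exceeded $\tau_j$. So $-a_{\rm lo}\le e_j-\tau_j\le e_j^2/(4\tau_j)$, and the choice $v=\mathrm{lo}$ gives at most $e_j^2/(4\tau_j)$. The case $y>\mathrm{hi}$ is symmetric.
- If $y\in[\mathrm{lo},\mathrm{hi}]$ and the loop broke in iteration $j$, then $v=\mathrm{mid}$ gives at most $(\tau_j+e_j)2^{-j}$.
- If $y\in[\mathrm{lo},\mathrm{hi}]$ and the loop never broke, then $\mathrm{hi}-\mathrm{lo}=1/m$, and $v=\mathrm{lo}$ gives at most $1/m$.

Adding all these bounds and using $\mathbb Ee_j\le\tau_j$,
$$\mathbb E\,\mathrm{val}\le\frac1m\Big(1+\frac14\sum_{j\ge1}2^{-j/4}+2\sum_{j\ge1}2^{-j/2}\Big)\le\frac8m .$$
By the minimax theorem, $\mathrm{val}=\min_q\max_y\sum_{v\in S}q_va_v(y-v)$. The oracle solves this problem with estimates in place of the $a_v$, which costs at most twice the largest estimation error. In expectation that cost is at most $2\sqrt3/m\le4/m$. □

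From now on, set $D=90m+1$ and $\eta=6^{-90m}/(2m)$.

**Theorem 1.** *Let $\nu$ have total mass at most $1$. Suppose that for every product $F$ of at most $D$ members of $G$, we are given $\int F\,d\nu$ and $\int Fy\,d\nu$ to within $\eta$. Then Algorithm 1 returns a randomized predictor $p$ with $\|b(p)\|\le14/m$.*

*Proof.* The predictor $p[\omega]$ outputs $v$ with probability $\Pi_v(a^\omega)$. Each coordinate of $a^\omega$ is a linear form of weight at most $1$ in the members of $G$. So $\Pi_v(a^\omega)$ is a polynomial in the members of $G$, with degree and weight at most those of $\Pi_v$.

Expand $b(p[\omega])$ into monomials and substitute the given estimates. This defines $B[\omega]$, which is continuous in $\omega$ and satisfies
$$\|B[\omega]-b(p[\omega])\|\le2\eta\cdot6^{90m}=1/m .$$
Integrating Lemma 2 gives $\langle\omega,b(p[\omega])\rangle\le12/m$, and so $\langle\omega,B[\omega]\rangle\le13/m$. Let $\mathcal B$ be the convex hull of the $B[\omega]$, which is compact. By the minimax theorem,
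$$\min_{B\in\mathcal B}\|B\|=\max_{\omega\in\Omega}\min_{B\in\mathcal B}\langle\omega,B\rangle\le13/m .$$
The minimizer is a finite mixture. Bias is linear under mixing, so the same mixture of predictors has bias of norm at most $14/m$. □

### 3.2 Input Perturbation: Upper Bound

**Theorem 2.** *Let $1\le w\le d$ and $1/d\le\alpha\le1/2$. There is an $\epsilon$-private input perturbation scheme with $n=2^{O(\Lambda)}/\epsilon^2$ such that, for every $P$, with probability at least $2/3$ the analyst outputs a deterministic predictor that is strongly $\alpha$-multicalibrated on $C_{d,w}$ and satisfies $\mathbb E(p-y)^2\le\mathbb E(s-y)^2+\alpha$.*

*Proof.* Take $70/\alpha\le m<140/\alpha$. Round every score to $V$, which changes its squared loss by at most $1/m$. Let $G=C_{d,w}\cup\{s\}$ and $\tau=1/\big(2m^4\ln(20(m+1)|G|)\big)$. We will collect

1. every point mass $P(x,s,y)$, to within $\eta\tau/4$, and
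2. $\mathbb EF$ and $\mathbb EFy$ for every product $F$ of at most $D$ members of $G$, to within $\eta/2$.

*Step 1: the randomizer.* We use a factorization mechanism [9], with a randomizer in the style of [7]. Each function in item 2 is either zero or of the form $c(x)s^iy^j$, where $c\in C_{d,W}$, $W=\min\{d,Dw\}$, $i\le D$ and $j\le1$.

Take $q$ from Fact 2 with error $\eta/4$. Its degree $k$ satisfies $1\le k\le W$ and $k=O(\sqrt{Wm})$. Interpolate $q$ at $0,h,\dots,kh$, where $h=\lfloor W/k\rfloor/W\ge1/(2k)$. Since $|q|\le2$ at these points, the weight of $q$ is at most
$$2\sum_{i=0}^k\frac{2^k}{h^k\,i!\,(k-i)!}\le2(8e)^k .$$

Let $\tilde x\in\{0,1\}^{2d}$ indicate the literals that are false at $x$, so that $\|\tilde x\|_2=\sqrt d$. Writing $\mathbf e$ for standard basis vectors, define the unit vector
$$\Phi(z)=\frac1{\sqrt{k+2}}\Big(\mathbf e_x\oplus\bigoplus_{i=0}^k(\tilde x/\sqrt d)^{\otimes i}\Big)\otimes\mathbf e_{(s,y)} .$$
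If $u\in\{0,1\}^{2d}$ indicates the literals of $c$, then $q(\langle u,\tilde x\rangle/W)$ is within $\eta/4$ of $c(x)$. Also $\langle u,\tilde x\rangle/W=\langle u\sqrt d/W,\ \tilde x/\sqrt d\rangle$, and $\|u\sqrt d/W\|_2\le\sqrt{d/W}$. Therefore each function $q(\langle u,\tilde x\rangle/W)\,s^iy^j$, and each point indicator, equals $\langle f,\Phi(z)\rangle$ for some $f$ of norm at most
$$\Gamma=2(8e)^k(d/W)^{k/2}\sqrt{2(m+1)(k+2)} .$$

Each individual draws a standard Gaussian vector $\mathbf g$ and reports $\pm\mathbf g$. The sign agrees with that of $\langle\mathbf g,\Phi(z)\rangle$ with probability $e^\epsilon/(1+e^\epsilon)$. Given $\mathbf g$, this is randomized response, so it is $\epsilon$-private. The report has mean $\sqrt{2/\pi}\tanh(\epsilon/2)\,\Phi(z)$, and its inner product with $f$ has absolute value $|\langle f,\mathbf g\rangle|$. After rescaling, it gives an unbiased, $O(\Gamma/\epsilon)$-subgaussian estimate of $\mathbb E\langle f,\Phi(z)\rangle$.

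There are $O(3^dm)$ vectors $f$. So with probability $0.9$, all the averaged estimates are within $\eta\tau/4$ for some
$$n=O\big(\Gamma^2(d+\log m)/(\epsilon\eta\tau)^2\big).$$
This yields items 1 and 2.

To bound $n$, note that $\bar w/\alpha\le W=O(\bar w/\alpha)$. Hence $k=O(\sqrt{\bar w}/\alpha)$ and $d/W\le\alpha d/\bar w$, which gives $\log\Gamma=O(\Lambda)$. Also $m=O(\Lambda)$, and $\log d=\log(\alpha d/\bar w)+\log\bar w+\log(1/\alpha)=O(\Lambda)$. Thus $n=2^{O(\Lambda)}/\epsilon^2$.

*Step 2: a deterministic predictor.* We use the heavy/light split described in [21]. Call a type $\xi=(x,s)$ *heavy* if its estimated mass is at least $2\tau$, and *light* otherwise. Heavy types have true mass at least $\tau$, so there are at most $1/\tau$ of them. Light types have mass at most $3\tau$.

On a heavy type, predict the $v\in V$ that minimizes the absolute value of the estimate of $(1-v)P(\xi,1)-vP(\xi,0)$. The true absolute value is then at most $P(\xi)/(2m)+\eta\tau/2$. So the heavy types contribute at most $1/m$ to the norm of the bias.

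Let $\nu$ be the restriction of $P$ to light types. Subtracting the heavy types from item 2 gives the inputs of Theorem 1 to within $\eta$. We obtain a randomized predictor whose bias under $\nu$ has norm at most $14/m$. Fix its value independently on each light type. Since $\sum_{\xi\text{ light}}P(\xi)^2\le3\tau$, Hoeffding's inequality shows that a given entry of the bias moves by more than $1/m^2$ with probability at most $2\exp(-2/(3\tau m^4))$. With probability $0.9$ no entry does, and the norm grows by at most $2/m$.

The resulting predictor has $\|b(p)\|\le17/m\le\alpha$ under $P$.

*Step 3: accuracy.* Because $s$ and $1$ belong to $G$, both $|\mathbb E\,s(y-p)|$ and $|\mathbb E\,p(y-p)|$ are at most $17/m$. Hence
$$\mathbb E(p-y)^2-\mathbb E(s-y)^2=2\,\mathbb E(s-p)(y-p)-\mathbb E(s-p)^2\le68/m .$$
Including the rounding of $s$, the excess loss is at most $69/m\le\alpha$. □

### 3.3 Input Perturbation: Lower Bound

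**Theorem 3.** *There is an $\alpha_0>0$ such that the following holds for $1\le w\le d$ and $1/d\le\alpha\le\alpha_0$. Suppose that for every $P$, a scheme outputs a weakly $\alpha$-multicalibrated predictor on $C_{d,w}$ with probability at least $2/3$. The predictor may be randomized.*

*(a) If the scheme is an $\epsilon$-private input perturbation, then $n\ge2^{\Omega(\Lambda)}/\epsilon^2$.*

*(b) If it is an $(\epsilon,\delta)$-private aggregated scheme with $\delta\le1/(20n)$, then $n\ge2^{\Omega(\Lambda)}/\epsilon$.*

We construct two populations in which risk increases with the number of groups a person belongs to, out of $L=\Theta(1/\alpha)$ hidden groups. Monotonicity pins down every multicalibrated predictor, an effect also used in the non-private lower bounds of [19]. We need the two risk curves to differ by a constant on a constant fraction of the population, while all low-order counts agree. This calls for a perturbation that oscillates quickly, and also decays quickly enough to keep both curves monotone.

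Set $\ell=\lfloor2^{-30}/\alpha\rfloor$, $L=16\ell$, $M=8\ell$ and $w_0=\lfloor\bar w\rfloor$. View $u\in\{0,1\}^{Lw_0}$ as $L$ blocks $u_1,\dots,u_L$ of $w_0$ bits, and let $t(u)=\sum_j\mathrm{AND}(u_j)$.

**Lemma 3.** *There are distributions $U_0,\dots,U_L$, with $U_t$ supported on $\{u:t(u)=t\}$, reals $\phi(0),\dots,\phi(L)$, and a signed measure $\zeta$, such that*
$$\phi(M)=1,\qquad|\phi(t)|\le\frac{256}{(t-M)^4}\quad(t\ne M),\qquad\|\zeta\|_1\le600\,(2/3)^L,$$
*and $\psi=\sum_t\phi(t)U_t+\zeta$ is orthogonal to all polynomials of degree below $4\ell\Delta$. Here $\Delta\ge1$ is an integer with $\Delta=\Omega(\sqrt{w_0})$.*

*Proof.* Let $\beta=2^{-8}$, and let $\Delta$ be the least degree of a polynomial within $(1-\beta)/2$ of $\mathrm{AND}_{w_0}$. Then $\Delta\ge1$, and $\Delta=\Omega(\sqrt{w_0})$ by Fact 1. By linear programming duality, some $\chi$ with $\|\chi\|_1=1$ is orthogonal to all polynomials of degree below $\Delta$ and has $\langle\chi,\mathrm{AND}\rangle>(1-\beta)/2$.

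Twice the positive and negative parts of $\chi$ are distributions whose probabilities of $\mathrm{AND}=1$ differ by more than $1-\beta$. Suitable mixtures of them give distributions $\lambda_0,\lambda_1$ that agree on all polynomials of degree below $\Delta$ and satisfy $\Pr_{\lambda_b}[\mathrm{AND}\ne b]=\beta$. For $b\in\{0,1\}^L$, write $\lambda_b=\lambda_{b_1}\times\dots\times\lambda_{b_L}$.

With $\xi=(t-M)/M$, define
$$\phi(t)=(-1)^t\,\frac{\binom Lt}{\binom LM}\left(\frac{T_{2\ell+1}(\xi)}{(2\ell+1)\,\xi}\right)^4 .$$
The last factor is a polynomial of degree $8\ell$ that equals $1$ at $\xi=0$. Since $|T_{2\ell+1}(\xi)|\le1$ and $M/(2\ell+1)\le4$, the stated bounds on $\phi$ hold, and $\sum_t|\phi(t)|\le600$.

The $L$-th finite difference annihilates polynomials of degree below $L$, so $\phi$ is orthogonal to polynomials in $t$ of degree below $8\ell$. By symmetrization, $\bar\phi(b)=\phi(|b|)/\binom L{|b|}$ is orthogonal to every function of fewer than $8\ell$ coordinates of $b$.

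We combine these pieces using Sherstov's error-correcting polynomial [23]. Let $e(b,u)$ count the blocks with $\mathrm{AND}(u_j)\ne b_j$, let $Q(e)=\prod_{i=1}^{4\ell}(1-e/i)$, and set
$$\psi(u)=(1-\beta)^{-L}\sum_b\bar\phi(b)\,\lambda_b(u)\,Q(e(b,u)).$$

Take a monomial of degree below $4\ell\Delta$. It has degree at least $\Delta$ in fewer than $4\ell$ blocks. The function $Q(e(b,u))$ is a linear combination of products of at most $4\ell$ indicators $\mathbf 1[\mathrm{AND}(u_j)\ne b_j]$. So the $\lambda_b$-expectation of the monomial times any one of these products depends on fewer than $8\ell$ coordinates of $b$, and $\bar\phi$ annihilates it. This proves orthogonality.

Under every $\lambda_b$, the event $e=0$ has probability $(1-\beta)^L$. The terms with $e=0$ therefore sum to $\sum_t\phi(t)U_t$, where $U_t$ draws a uniform $b$ with $|b|=t$ and then $u\sim\lambda_b$ conditioned on $e=0$. Let $\zeta$ be the remaining terms. For $e\ge1$ we have $|Q(e)|\le\binom e{4\ell}$, and
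$$\mathbb E_{\lambda_b}\binom e{4\ell}=\binom L{4\ell}\beta^{4\ell}\le2^{-L}.$$
Hence $\|\zeta\|_1\le600\,(2-2\beta)^{-L}\le600\,(2/3)^L$. □

**The hard populations.** Let $\rho(t)=1/(1+(t-M)^2)$ and $\kappa=2^{-13}$. Define
$$\mu_\pm(t)=\frac14\sum_{i=0}^{t-1}\rho(i)+\frac{\rho(t)}8\pm\kappa\,\frac{\phi(t)}{\rho(t)} .$$
Since $|\phi|\le1024\rho^2$, the last term is at most $\rho(t)/8$ in absolute value. Also $\sum_t\rho(t)<4$. So both curves are nondecreasing with values in $[0,1]$, and $\mu_+(M)-\mu_-(M)=2\kappa$. Define distributions on $(u,y)$ by
$$\begin{aligned}Z\,P_\pm(u,1)&=\sum_t\rho(t)\,\mu_\pm(t)\,U_t(u)+\kappa\big(|\zeta(u)|\pm\zeta(u)\big),\\ Z\,P_\pm(u,0)&=\sum_t\rho(t)\,(1-\mu_\pm(t))\,U_t(u)+\kappa\big(|\zeta(u)|\mp\zeta(u)\big),\end{aligned}$$
where $Z=\sum_t\rho(t)+2\kappa\|\zeta\|_1\le5$. Then $P_+-P_-=(2y-1)\cdot2\kappa\psi(u)/Z$.

We hide $u$ among the attributes as in the pattern matrix method [22]. From the first $d-1$ attributes, form $Lw_0$ disjoint buckets of size
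$$B=\lfloor(d-1)/(Lw_0)\rfloor\ge2\alpha d/\bar w .$$
Let $\theta$ pick a uniformly random literal from each bucket. To draw from $P_{\pm,\theta}$, draw $(u,y)\sim P_\pm$, give the chosen literals the values $u$, set $x_d=0$ and $s=0$, and make the other attributes uniform.

Finally, let $z_0$ be a fixed record with $x_d=1$ and $y=1$. The population $\tilde P_{\pm,\theta}$ returns $z_0$ with probability $0.99$, and otherwise draws from $P_{\pm,\theta}$. This padding is needed only for part (b).

**Lemma 4.** *If $\alpha_0$ is small enough, then for every $\theta$, no predictor is weakly $\alpha$-multicalibrated on $C_{d,w}$ under both $\tilde P_{+,\theta}$ and $\tilde P_{-,\theta}$.*

*Proof.* Fix a sign, write $\mu$ for its curve, and suppose $p$ is weakly $\alpha$-multicalibrated under the corresponding population. Let $h(v)=|\{t:\mu(t)<v\}|-\frac12$, which lies in $[-\frac12,L+\frac12]$. By monotonicity, $h(v)\ge t+\frac12$ when $\mu(t)<v$, and $h(v)\le t-\frac12$ otherwise. Thus
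$$(t-h(v))(\mu(t)-v)\ge\tfrac12|\mu(t)-v|.\tag{2}$$
The function $t(u)+(L+1)x_d$, where $u$ is read from the chosen literals, is a sum of $2L+1$ members of $C_{d,w}$. Therefore
$$\mathbb E\big[(t(u)+(L+1)x_d-h(p))(y-p)\big]\le(2L+1)\alpha+(L+1)\alpha\le4L\alpha .$$

We bound the left side from below. The integrand is nonnegative at $z_0$. By (2), each component $U_t$ contributes a nonnegative amount, and $U_M$ contributes at least $\mathbb E_{U_M}|p-\mu(M)|/(200Z)$. The component built from $\zeta$ contributes at least $-2\kappa(L+1)\|\zeta\|_1/(100Z)$. Hence
$$\mathbb E_{U_M}|p-\mu(M)|\le4000L\alpha+4\kappa(L+1)\|\zeta\|_1 .$$
The first term is at most $\kappa/2$ by the choice of $\ell$. The second is below $\kappa/2$ once $L$ is large enough. The law of $p$ on the component $U_M$ is the same for both signs, and $\mu_+(M)-\mu_-(M)=2\kappa$. So the inequality cannot hold for both. □

Call a random pair of distributions $(P_\theta,P'_\theta)$ on a finite set of records *$\gamma$-hidden* if $\mathbb E_\theta(\mathbb E_{P_\theta}q-\mathbb E_{P'_\theta}q)^2\le\gamma^2$ for every fixed function $q$ with values in $[-1,1]$.

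**Lemma 5.** *The pair $(P_{+,\theta},P_{-,\theta})$ is $\gamma$-hidden with $\gamma=2B^{-2\ell\Delta}=2^{-\Omega(\Lambda)}$. So is the padded pair.*

*Proof.* Fix $s=0$ and $x_d=0$, and expand $\bar q(x)=(q(x,1)-q(x,0))/2$ in parities as $\sum_I\hat q(I)\chi_I$. Let $\psi'=4\kappa\psi/Z$, so that $\|\psi'\|_1=\|P_+-P_-\|_1\le2$. The difference of expectations is $\sum_u\psi'(u)\,\mathbb E[\bar q\mid u]$.

A set $I$ contributes only if $\theta$ chose all of its attributes, which has probability at most $B^{-|I|}$. By Lemma 3, it must also have $|I|\ge4\ell\Delta$. Its contribution is then at most $2|\hat q(I)|$ in absolute value, and is proportional to the product of the random signs of the literals in $I$. Given the chosen attributes, these products are orthonormal. So the mean square is at most $4B^{-4\ell\Delta}\sum_I\hat q(I)^2\le4B^{-4\ell\Delta}$. Padding only shrinks the difference. □

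The next lemma is a standard contraction argument (compare [7, 18]).

**Lemma 6.** *Let $(P_\theta,P'_\theta)$ be $\gamma$-hidden, and let $R$ be an $(\epsilon,\delta)$-private randomizer that does not depend on $\theta$. Then $\mathbb E_\theta\mathrm{TV}(RP_\theta,RP'_\theta)\le\epsilon\gamma+2\delta$. If $\delta=0$, then also $\mathbb E_\theta\mathrm{KL}(RP_\theta\|RP'_\theta)\le9\epsilon^2\gamma^2$.*

*Proof.* Fix a record $z_*$. Clip each output density $R(o\mid z)$ to the interval $[e^{-\epsilon}R(o\mid z_*),\,e^\epsilon R(o\mid z_*)]$. By privacy, this changes it by at most $2\delta$ in $L_1$. The clipped density has the form $R(o\mid z_*)(1+(e^\epsilon-1)q_o(z))$ with $|q_o|\le1$.

Let $X_o=\mathbb E_{P_\theta}q_o-\mathbb E_{P'_\theta}q_o$, with $o\sim R(z_*)$. Then $\mathrm{TV}\le2\delta+\frac12(e^\epsilon-1)\,\mathbb E_o|X_o|$. If $\delta=0$, then $\mathrm{KL}\le\chi^2\le e^\epsilon(e^\epsilon-1)^2\,\mathbb E_oX_o^2$. Averaging over $\theta$ finishes the proof. □

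*Proof of Theorem 3.* By Lemma 4, for every $\theta$ the analyst's views under $\tilde P_{+,\theta}$ and $\tilde P_{-,\theta}$ are at total variation distance at least $1/3$. The upper bounds below hold for each value of the public coins, and hence on average over them.

(a) The reports are independent, so Pinsker's inequality and Lemmas 5 and 6 give $2/9\le9n\epsilon^2\gamma^2$.

(b) We let the padding records supply the privacy, as in [2]. Let $A$ be the set of individuals who hold $z_0$. Its law depends on neither $\theta$ nor the sign, and $|A|\ge n/2$ with probability at least $0.98$ by Markov's inequality. Condition on such an $A$, and switch the other individuals from $P_{+,\theta}$ to $P_{-,\theta}$ one at a time.

When individual $i$ is switched, the view is the output of the randomizer $z\mapsto R_i(z)+\sum_{j\in A}R_j(z_0)$, plus independent reports whose law does not change. This randomizer is $(\epsilon,\delta)$-private and does not depend on $\theta$. Lemma 6 gives $1/3\le0.02+n(\epsilon\gamma+2\delta)$, so $n\ge1/(5\epsilon\gamma)$. □

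**Corollary 1.** *The order $D=O(1/\alpha)$ in Theorem 1 is optimal up to a constant factor, even if the counts are exact.*

*Proof.* Take $w=1$. By Lemma 3, the populations $\tilde P_{\pm,\theta}$ agree on $\mathbb EF$ and $\mathbb EFy$ for every product $F$ of fewer than $4\ell=\Omega(1/\alpha)$ literals. By Lemma 4, no predictor serves both. □

### 3.4 A Few Rounds Do Not Suffice

**Theorem 4.** *Let $d\ge1/\alpha$, and suppose $L=\lfloor\alpha^{-1/(2r)}/200\rfloor\ge1$. Suppose an $(\epsilon,\delta)$-private $r$-round scheme with $\delta\le1/(20n)$ outputs an $\alpha$-multicalibrated predictor on $C_{d,1}$ with probability at least $2/3$ whenever $x$ is uniform. Then $n\ge d^{L/4}/(15\epsilon)$.*

Taking $d=\lceil1/\alpha\rceil$ shows that $\mathrm{poly}(d/\alpha\epsilon)$ records require $\Omega(\log(1/\alpha))$ rounds. The law of $x$ is known here, so public unlabeled data does not help. The construction resembles the staircase functions of [1]: each block of attributes becomes visible only after the previous one is found.

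*Proof.* Let $K=8L$, so that $K^{-r}\ge25\sqrt\alpha$ and $rL\le K^r\le\sqrt d/25$. Form $rL$ disjoint buckets of size $B\ge\sqrt d$, and pick a uniformly random literal from each. Split these into blocks $\theta_1,\dots,\theta_r$ of $L$ literals. Let $t_j(x)$ count the true literals in $\theta_j$. For a hidden bit $b$, put $t_0=0$ and $t_{r+1}=bL$. Let $x$ be uniform, let $s=0$, and let
$$\mathbb E[y\mid x]=\mu_b(x)=\sum_{j=1}^{r+1}K^{-j}\Big[\tfrac L2+(-1)^{t_{j-1}(x)}\big(t_j(x)-\tfrac L2\big)\Big].$$
Each bracket lies in $\{0,\dots,L\}$, so the terms after the $j$-th sum to at most $K^{-j}/7$. Moreover, $|\mu_0-\mu_1|=K^{-r}/8>3\sqrt\alpha$ everywhere.

*The predictor reveals $b$.* For $v\in[0,1]$, choose $x^v$ minimizing $|\mu_b(x^v)-v|$. Let $f_v(x)$ be the formula for $\mu_b(x)$ with each sign $(-1)^{t_{j-1}(x)}$ replaced by $(-1)^{t_{j-1}(x^v)}$. If $x$ and $x^v$ have the same counts, then $f_v(x)=\mu_b(x)$. Otherwise, let $j$ be the first index at which the counts differ. Then
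$$|f_v(x)-\mu_b(x)|\le\tfrac17K^{-j},\qquad|\mu_b(x)-v|\ge\tfrac12|\mu_b(x)-\mu_b(x^v)|\ge\tfrac37K^{-j}.$$
In both cases, $(f_v(x)-v)(\mu_b(x)-v)\ge\frac23(\mu_b(x)-v)^2$.

The function $f_v-v$ is a constant in $[-1,1]$ plus a combination of literals, in which those of $\theta_j$ have coefficients $\pm K^{-j}$. An $\alpha$-multicalibrated predictor therefore satisfies
$$\tfrac23\,\mathbb E(\mu_b-p)^2\le\mathbb E(f_p(x)-p)(y-p)\le\tfrac87\alpha .$$
So $p$ is within $\sqrt{2\alpha}$ of $\mu_b$ in $L_2$, which cannot hold for both values of $b$. For every $\theta$, the transcripts for $b=0$ and $b=1$ are thus at distance at least $1/3$.

*The transcript does not reveal $b$.* Let $\mu^{(j)}$ be $\mu_b$ with every bracket after the $j$-th replaced by $L/2$. Consider an ideal run in which batch $j$ has labels drawn from $\mu^{(j)}$. Its transcript does not depend on $b$, and the part before round $j$ depends only on $\theta_1,\dots,\theta_{j-1}$.

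The difference $\mu_b-\mu^{(j)}$ is a sum of parities whose coefficients have fixed absolute values totalling at most $1/14$. Each parity contains all the attributes of some $\theta_i$ with $i\ge j$. Given $\theta_1,\dots,\theta_{j-1}$ and the ideal transcript so far, each one equals any fixed parity with probability at most $B^{-L}$. A query $q$ changes its expectation by $2\,\mathbb E[\bar q\cdot(\mu_b-\mu^{(j)})]$, with $\bar q$ as in Lemma 5. By Parseval and Minkowski, the real and ideal populations of round $j$ therefore form a $B^{-L/2}$-hidden pair.

Couple the real and ideal runs one report at a time and apply Lemma 6. Their distance, averaged over $\theta$, is at most $n(\epsilon B^{-L/2}+2\delta)$. Hence $1/3\le2n(\epsilon B^{-L/2}+2\delta)$, which gives $n\ge B^{L/2}/(15\epsilon)$. □

## 4 Evaluation

Our evaluation is analytic; we ran no experiments. Figure 1 compares the ways of accessing the data.

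| Access to the data | $d$ arbitrary groups | All conjunctions of $d$ attributes |
|---|---|---|
| Trusted curator [10, 16] | $\mathrm{poly}(\log d,1/\alpha)$ | $\mathrm{poly}(d/\alpha)$ |
| Local, $\mathrm{poly}(1/\alpha)$ rounds | $\mathrm{poly}(d/\alpha)$ | $2^{O(\sqrt{d\log(1/\alpha)})}$ |
| **Input perturbation, aggregated or not** | $(2\alpha d)^{\Theta(1/\alpha)}$ | $2^{\Theta(\sqrt{d/\alpha})}$ |

*Figure 1: Records used for $\alpha$-multicalibration at constant $\epsilon$, for $1/d\le\alpha\le\alpha_0$. The first two rows are upper bounds. The second runs the algorithm of [16] on a fresh batch at each update [18]. For conjunctions, its queries are answered as in Step 1 of Theorem 2, at accuracy $\mathrm{poly}(\alpha)$.*

Two points bear on the proposal in [10]. First, its Gaussian noise is taken from Kang et al. [17], shrinks as $n$ grows, and is meant to protect only the trained model. At that noise level the perturbed dataset is not itself private, so Definition 2 does not apply. Theorem 3 shows that once the perturbed dataset is private, no choice of noise or post-processor recovers the non-private sample bounds on the true population.

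Second, Gaussian noise is nonetheless a good randomizer for $w=1$. Add independent noise of variance $\sigma^2=O(d\log(1/\delta)/\epsilon^2)$ to each coordinate of $(x,y)$, which is $(\epsilon,\delta)$-private. A product of at most $D$ noisy literals on distinct attributes, with or without the noisy label, is unbiased and has second moment at most $(1+\sigma^2)^{D+1}$. Chebyshev's inequality and a union bound then supply the counts for Theorem 1, with $G=C_{d,1}$, from $(d\log(1/\delta)/\epsilon)^{O(1/\alpha)}$ records. For constant $\epsilon$, $d\ge\alpha^{-2}$ and $\log(1/\delta)\le\mathrm{poly}(d)$, this matches the exponent of Theorem 3 up to a constant factor.

## 5 Conclusion

Input perturbation can produce a deterministic multicalibrated predictor with essentially no loss of accuracy. We determined its sample complexity, up to a constant factor in the exponent, for arbitrary groups and for conjunctions of every width. The cost comes from the need to measure intersections of $\Theta(1/\alpha)$ groups before knowing which of them matter.

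Our bounds are worst-case and asymptotic. We did not optimize constants or running time. For $r\ge2$ rounds we prove only a lower bound, and we leave open whether polylogarithmically many rounds allow polynomially many records.
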